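# How Many Moments for How Many Categories? Tight Orders for Moment Matching in Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment-matching methods align the first few feature moments of the source and target domains, whether the task has ten categories or several hundred. We ask how the order of the aligned moments must grow with the number of categories $C$. We give three results for linear classifiers with logits in $[-1,1]$ and source margin $\gamma$. First, we prove a multi-source error bound whose order is logarithmic in $C$ and independent of the feature dimension and of the distributions. Second, we prove that this order is optimal: for small $\gamma$ and $C\ge\gamma^{-5}$, the necessary and sufficient order is
$$\Theta\big(\gamma^{-2}\log(1/\gamma)\log C\big).$$
Above this scale the excess target error is at most $C^{-1/\gamma}$. Below it, every learner can be held to target accuracy $C^{-1/6}$, even though one linear classifier is perfect on all domains. Third, if a small constant fraction of the source violates the margin, the dependence on $C$ jumps from $\log C$ to $\sqrt C$, up to logarithmic factors.

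## 1. Introduction

A common way to transfer a classifier to an unlabeled domain is to learn features whose moments agree across domains. Peng et al. [1] developed this approach for multiple sources. Their model, M³SDA, trains classifiers on shared features and aligns moments of orders one and two. They support it with a bound on the target error in terms of cross-moment divergences up to some order $n_\epsilon$.

That bound is for two classes. Its order comes from a density argument and the Weierstrass theorem, so it is unspecified and may depend on the domains. The same paper introduces DomainNet, which has 345 categories, and reports that adaptation methods degrade as categories are added. Together these suggest a question: **does a task with more categories need more moments, and how many more?**

We answer it for a linear last layer on arbitrary bounded features. First, we construct a polynomial that detects any disagreement between two classifiers and is small wherever both are confidently correct. This gives a multi-category, multi-source bound with an explicit order and explicit constants (Theorem 1). Secondly, we prove a lower bound that matches it in every factor, including $\log(1/\gamma)$, and that holds against all learners (Theorem 2). Finally, we determine how margin violations on the source change the dependence on $C$ (Theorem 4). The results are worst-case statements, and we report no experiments.

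| Result | Task | Assumption | Order of moments |
|---|---|---|---|
| Peng et al. [1] | two classes | compact support | unspecified |
| Klivans et al. [10] | one decision region out of $C$ | Gaussian source | $\tilde O(C^3)$ |
| **Theorems 1, 2** | $C$ classes | source margin $\gamma$, $C\ge\gamma^{-5}$ | $\Theta(\gamma^{-2}\log(1/\gamma)\log C)$ |
| **Theorem 4** | $C$ classes | fixed $\gamma$, small constant margin loss | $\tilde\Theta(\sqrt C)$ |

*Table 1. Orders that guarantee constant error. The Gaussian and margin assumptions are incomparable.*

## 2. Related Work

**Moment-Based Adaptation.** Ben-David et al. [2] bound the target error through the disagreement between pairs of hypotheses, and we control the same quantity. Moment alignment is used in [1, 3, 4]. Zellinger et al. [5] obtain bounds from finitely many moments when both densities are smooth and have nearly maximal entropy. Kaleche [6] studies the spatial scale that moments resolve, with an upper bound that depends on the dimension. None of these works relates the order to the number of categories.

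**Sandwiching Polynomials.** The duality between moment matching and one-sided polynomial approximation was used by Bazzi [7], and was brought to testable learning and distribution shift in [8, 9]. Klivans et al. [10] obtain degree $\tilde O(q^3)$ for intersections of $q$ halfspaces under the Gaussian distribution. Their method, like that of [11], uses the multivariate Jackson theorem, whose cost is polynomial in the number of relevant directions. Klivans and Servedio [12] represent the *sign* of an intersection of $q$ halfspaces with margin $\gamma$ in degree $O(\gamma^{-1/2}\log q)$. A sign representation does not suffice here, because we need to control the values of the polynomial.

**The Polynomial Method.** Our proofs borrow several ideas from Boolean complexity. The product in our upper bound resembles the probabilistic polynomial for OR [13], and its truncation by total degree follows Sherstov [14]. Lemma 7 is the symmetrization argument of [15, 16]. Iterating it over levels is modeled on Beigel's lower bound for ODD-MAX-BIT [17]. To our knowledge, the tight order, the inequality in Theorem 5, and the complex iteration that yields the factor $\log(1/\gamma)$ are new.

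## 3. The Many-Category Setting

Features lie in a compact set $\mathcal X\subset\mathbb R^n$. A domain $\mathcal D$ is a distribution of pairs $(x,y)\in\mathcal X\times[C]$, where $C\geq2$. There are sources $\mathcal D_1,\dots,\mathcal D_N$ and a target $\mathcal D_T$. Logarithms are natural, and implied constants are absolute unless stated otherwise.

**Definition 1** (cross-moment divergence [1]). With $\mathbf i$ ranging over multi-indices, let
$$d_{CM^r}(\mathcal D,\mathcal D')=\sum_{|\mathbf i|=r}\big|\mathbb E_{\mathcal D}\,x^{\mathbf i}-\mathbb E_{\mathcal D'}\,x^{\mathbf i}\big|.$$
Two domains are *aligned to order $k$* if this vanishes for all $r\le k$.

Write $\|P\|_1$ for the sum of the absolute values of the coefficients of a polynomial. This norm is submultiplicative. If $\deg P\le k$, then
$$|\mathbb E_{\mathcal D}P-\mathbb E_{\mathcal D'}P|\le\|P\|_1\sum_{r=1}^k d_{CM^r}(\mathcal D,\mathcal D').\tag{1}$$

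**Definition 2.** A *head* is an affine map $s:\mathbb R^n\to\mathbb R^C$ with $s(\mathcal X)\subseteq[-1,1]^C$. Its *weight* is $\max_c\|s_c\|_1$. Its classifier is $h_s=\arg\max_c s_c$, with a fixed rule for ties. Its error and its margin loss are
$$\epsilon_{\mathcal D}(s)=\Pr_{\mathcal D}[h_s(x)\ne y],\qquad \epsilon^\gamma_{\mathcal D}(s)=\Pr_{\mathcal D}\Big[s_y(x)-\max_{c\ne y}s_c(x)<\gamma\Big].$$

We abbreviate the subscripts $\mathcal D_j,\mathcal D_S,\mathcal D_T$ to $j,S,T$. The margin is measured relative to the range of the logits. Like alignment, it is therefore unchanged by an invertible affine change of features. Unit weight vectors acting on the Euclidean unit ball are a special case.

Think of $s$ as the learned head and of $s^*$ as an unknown head that is good on all domains. Since
$$\epsilon_T(s)\le\epsilon_T(s^*)+\Pr_T[h_s\ne h_{s^*}],$$
it suffices to bound their disagreement on the target.

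## 4. Moment Matching with Many Categories

**Theorem 1.** *Let $\gamma\in(0,\frac12]$ and $\epsilon\in(0,1)$. There is an order*
$$k=O\Big(\frac{\log(1/\gamma)}{\gamma}\Big(\frac{\log(C/\gamma)}{\gamma}+\log\frac1\epsilon\Big)\Big),$$
*depending only on $C,\gamma,\epsilon$, with the following property. For all domains, all heads $s,s^*$ of weight at most $B$ (where $B\ge1$), and all $\alpha_j\ge0$ summing to one,*
$$\Pr_T[h_s\ne h_{s^*}]\le\epsilon+\sum_{j=1}^N\alpha_j\Big(C^{21/\gamma}\big(\epsilon_j^\gamma(s)+\epsilon_j^\gamma(s^*)\big)+(8B)^k\sum_{r=1}^k d_{CM^r}(\mathcal D_j,\mathcal D_T)\Big).$$

Taking $\alpha_j=1$ gives a bound for the classifier trained on the $j$-th source, as in M³SDA.

For the lower bounds, a *learner* is any procedure that sees the labeled source distributions and the target feature distribution, and outputs a classifier. It may be randomized, and its classifier need not be linear. Put
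$$k^*(C,\gamma)=\gamma^{-2}\log(1/\gamma)\log C.$$

**Theorem 2.** *There are absolute constants $c_0,\gamma_0>0$ such that the following holds for $\gamma\le\gamma_0$, $C\ge\gamma^{-5}$ and $1\le k\le c_0k^*(C,\gamma)$. On $\mathcal X=[-1,1]^{2C}$ there are a source $\mathcal D_S$, targets $\mathcal D_T^{(1)},\dots,\mathcal D_T^{(C)}$ with a common feature distribution, and heads $s^{(1)},\dots,s^{(C)}$ of weight at most one, such that:*

1. *The source and the targets are aligned to order $k$, and all have uniformly distributed labels.*
2. *Each $s^{(a)}$ has zero $\gamma$-margin loss on both $\mathcal D_S$ and $\mathcal D_T^{(a)}$.*
3. *Any two of the heads disagree on the target with probability at least $1-\frac12C^{-1/6}$.*
4. *Every learner has expected accuracy at most $C^{-1/6}$ on at least one of the targets.*

The failure is thus not caused by label shift or by conflicting labeling functions. Taking $N$ copies of $\mathcal D_S$ gives the same conclusion for any number of perfectly aligned sources.

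Let $k(C,\gamma,\epsilon)$ be the least order at which alignment always forces two heads with zero source margin loss to disagree on at most an $\epsilon$ fraction of the target. Theorems 1 and 2 determine it.

**Corollary 3.** *Uniformly over $\gamma\le\gamma_0$, $C\ge\gamma^{-5}$ and $C^{-1/\gamma}\le\epsilon\le1-C^{-1/6}$,*
$$k(C,\gamma,\epsilon)=\Theta\big(\gamma^{-2}\log(1/\gamma)\log C\big).$$

A constant factor in the order therefore separates almost total failure from almost perfect transfer.

### 4.1 Effect of Margin Violations

Theorem 1 multiplies the source margin loss by $C^{21/\gamma}$. This factor can be removed, but only by raising the order to about $\sqrt C$.

**Theorem 4.** *(a) For $\gamma\in(0,\frac12]$ and $\epsilon\in(0,1)$ there is $k=O(\gamma^{-1}\sqrt C\log^2(C/\epsilon))$ such that, whenever $\mathcal D_S$ and $\mathcal D_T$ are aligned to order $k$, all heads satisfy*
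$$\Pr_T[h_s\ne h_{s^*}]\le\epsilon+\epsilon_S^\gamma(s)+\epsilon_S^\gamma(s^*).$$

*(b) Let $\gamma\le\frac18$, $1\le k\le\sqrt C/4$ and $\beta=8k^2/C$. There are a source and $C$ targets with a common feature distribution, aligned with the source to order $k$, with the following properties. Each target is labeled by a head whose source margin loss is at most $\beta^{\lfloor1/(4\gamma)\rfloor-1}$. Any two of these heads disagree on the target with probability at least $1-\beta$. Every learner has expected accuracy at most $\beta+1/C$ on at least one target.*

For fixed $\gamma\le\frac18$ and a small constant margin loss, the required order is thus $\tilde\Theta(\sqrt C)$. Part (b) also shows that, for large $C$, any bound of the form in Theorem 1 with $k\le C^{1/4}$ and $\epsilon\le\frac12$ must multiply the margin loss by $C^{\Omega(1/\gamma)}$. So the factor $C^{21/\gamma}$ is optimal apart from the constant 21.

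Part (b) is not asymptotic. Take $C=345$ as in DomainNet, $k=2$ as in M³SDA, and $\gamma=1/20$. The moment distance of [1] can then be zero, and a head that is perfect on the target can have source margin loss below $10^{-4}$, while no learner can guarantee 10% target accuracy.

### 4.2 Where the Order Comes From

Let $A_\gamma$ be the set of $z\in[-1,1]^C$ in which one coordinate, the *winner*, exceeds all the others by at least $\gamma$. Theorem 2 follows by duality from the next inequality. It says that a low-degree polynomial cannot be noticeably larger at a central tie than it is on confident predictions.

**Theorem 5.** *Let $\gamma$ be at most a sufficiently small absolute constant, and let $C\ge\gamma^{-5}$. Every real polynomial $p$ of degree at most $10^{-5}k^*(C,\gamma)$ satisfies*
$$\max_{[-1/4,1/4]^C}|p|\le(1+C^{-1/6})\max_{A_\gamma}|p|.$$

Here is the idea. Any logit vector becomes confident when any one of its $C$ coordinates is raised $\gamma$ above the rest. A polynomial that is large at the original vector is therefore sensitive to all $C$ coordinates, and must be $C^{\Omega(1)}$ times larger one level higher. There are about $1/\gamma$ levels, so it reaches $C^{\Omega(1/\gamma)}$.

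On the other hand, moving two leading logits by $O(\gamma)$ in opposite directions breaks a tie either way. This caps a polynomial of degree $k$ at $e^{O(k\gamma)}$, and gives $k=\Omega(\gamma^{-2}\log C)$. The factor $\log(1/\gamma)$ comes from continuing the climb through complex logits.

## 5. Conclusion

For linear heads that separate the sources with a margin, the required order of moments grows logarithmically with the number of categories, and we have determined it up to a constant factor. A small constant rate of margin violations raises the dependence to a square root.

Several questions remain. The constants in Theorem 2 are far from practical, and the tight order for $C<\gamma^{-5}$ is open. So are the optimal dependence on $\gamma$ in Theorem 4 and the optimal order under Euclidean normalization, to which only our upper bounds directly apply. The coefficient $(8B)^k$ in Theorem 1 is large, and we make no claim about sample efficiency.

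## Appendix

Section A lists the classical facts we use. Sections B, C, D and E prove Theorems 1, 5, 2 and 4, in that order.

### A. Classical Tools

Let $T_r$ denote the Chebyshev polynomial of degree $r$. Its recurrence gives $\|T_r\|_1\le3^r$.

**(F1) Markov's inequality [18].** A real polynomial $g$ of degree at most $k$ satisfies $\max_{[0,L]}|g'|\le(2k^2/L)\max_{[0,L]}|g|$.

**(F2) Chebyshev's growth bound [18].** If a real polynomial $g$ has degree at most $k$ and $|g|\le1$ on $[-1,1]$, then $|g(v)|\le(|v|+\sqrt{v^2-1})^k$ for real $|v|\ge1$.

**(F3) Bernstein's coefficient bound [19, Theorem 8.1].** If $f$ is analytic with $|f|\le M$ inside the ellipse with foci $\pm1$ and semi-minor axis $\sinh\kappa$, then $f=\sum_r f_rT_r$ on $[-1,1]$ with $|f_r|\le2Me^{-\kappa r}$.

**(F4) Symmetrization [15].** The average of a polynomial of degree at most $k$ over the points of $\{0,1\}^C$ with exactly $j$ ones is a polynomial in $j$ of degree at most $k$.

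**(F5) Approximate steps [20].** For $\gamma,\xi\in(0,\frac12]$ there is a polynomial $\psi:[-2,2]\to[0,1]$ of degree $O(\gamma^{-1}\log(1/\xi))$ with $\psi\le\xi$ on $[-2,-\gamma]$ and $\psi\ge1-\xi$ on $[0,2]$.

### B. Proof of Theorem 1

**Lemma 6.** *Let $\gamma,\delta\in(0,\frac12]$ and $m=\lceil4/\gamma\rceil$. There are an integer*
$$d=O\big(\gamma^{-1}\log(1/\gamma)\,(\gamma^{-1}\log(C/\gamma)+\log(1/\delta))\big)$$
*with $2^d\ge C$, and polynomials $Q_1,\dots,Q_C$ of degree at most $d$ with $\|Q_c\|_1\le4^d$, such that on $[-1,1]^C$:*

1. *$|Q_c(z)-1|\le\delta$ if $z_c$ is a largest coordinate, with ties allowed;*
2. *$|Q_c(z)|\le\delta$ if $z\in A_\gamma$ and the winner is not $c$;*
3. *$|Q_c(z)|\le C^m+1$ everywhere.*

*Proof.* **Step 1: an analytic step function.** Put
$$\eta=\tfrac12\delta C^{-m},\qquad a=\sqrt{\tfrac1m\log(1/\eta)},\qquad b=\tfrac4\gamma\operatorname{arsinh}\sqrt m .$$
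Then $1\le b=O(\gamma^{-1}\log(1/\gamma))$. Define the entire functions
$$\Phi(v)=\frac1{\sqrt\pi}\int_0^\infty e^{-(v-r)^2}\,dr,\qquad \phi(u)=\Phi(a\sinh bu).$$
On the real line $\Phi$ increases from $0$ to $1$, and $\Phi(v)+\Phi(-v)=1$ everywhere. For $\operatorname{Re}v\le0$ the integral gives $|\Phi(v)|\le\frac12e^{-\operatorname{Re}(v^2)}$. Since $a^2\sinh^2(b\gamma/4)=\log(1/\eta)$, we get
$$\phi(u)\le\eta\ \text{ for }u\le-\gamma/4,\qquad \phi(u)\ge1-\eta\ \text{ for }u\ge\gamma/4.\tag{2}$$
For real $\xi$ and $|\theta|\le\pi/4$ we have $-\operatorname{Re}\sinh^2(\xi+\mathrm i\theta)=\sin^2\theta-\sinh^2\xi\,\cos2\theta\le1$. Hence
$$|\phi(u)|\le2e^{a^2}\quad\text{whenever }|\operatorname{Im}u|\le\pi/(4b).\tag{3}$$

**Step 2: a product over levels.** Let $t_l=(2l-1)\gamma/4$ and
$$F_c(z)=\prod_{l=1}^m\Big(1-\sum_{c'\ne c}\phi(z_{c'}-z_c-t_l)\Big).$$
On the cube each factor has modulus at most $C$, so $|F_c|\le C^m$.

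If $z_c$ is a largest coordinate, then every argument of $\phi$ is at most $-\gamma/4$. By (2), $|F_c-1|\le mC\eta\le\delta/2$.

Now let $z\in A_\gamma$ have winner $y\ne c$. Put $u=z_y-z_c\in[\gamma,2]$ and $l=\lfloor2u/\gamma\rfloor\in[2,m]$. Then $\gamma/4\le u-t_l<3\gamma/4$. In factor $l$, the term $c'=y$ has argument at least $\gamma/4$, and every other term has argument at most $u-\gamma-t_l<-\gamma/4$. That factor has modulus at most $C\eta$, so $|F_c|\le C^m\eta=\delta/2$.

**Step 3: truncation.** Let $\kappa=1/(4b)$, so that $2\sinh\kappa\le\pi/(4b)$. Apply (F3) and (3) to $v\mapsto\phi(2v-t_l)$, and substitute $v=(z_{c'}-z_c)/2$. This writes factor $l$ as $\sum_{r\ge0}g_{l,r}$, where $\deg g_{l,r}\le r$ and
$$\max_{[-1,1]^C}|g_{l,r}|\le4Ce^{a^2}e^{-\kappa r},\qquad \|g_{l,r}\|_1\le4Ce^{a^2}e^{-\kappa r}3^r.$$
Set
$$Z=\frac{(16C/\kappa)^m}{\eta},\qquad d=\Big\lceil\frac2\kappa\log\frac{2Z}\delta\Big\rceil,\qquad Q_c=\sum_{r_1+\dots+r_m\le d}\ \prod_{l=1}^m g_{l,r_l}.$$
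The integer $d$ has the stated size, and $C\le Z\le e^{\kappa d/2}\le e^{d/8}$. Using $e^{a^2m}=1/\eta$ and $1-e^{-\kappa/2}\ge\kappa/4$, we obtain
$$|F_c-Q_c|\le(4Ce^{a^2})^m\,e^{-\kappa d/2}\,(1-e^{-\kappa/2})^{-m}\le Ze^{-\kappa d/2}\le\delta/2.$$
With Step 2, this gives the three properties. The same summation gives $\|Q_c\|_1\le3^dZ\le4^d$. ∎

*Proof of Theorem 1.* Take $\delta=\epsilon/(8C)$ in Lemma 6, set $k=4d$, and define
$$P(x)=\sum_{c\ne c'}Q_c(s(x))^2\,Q_{c'}(s^*(x))^2.$$
Then $\deg P\le k$ and $\|P\|_1\le C^2(4B)^{4d}\le(8B)^k$. On $\mathcal X$ we have
$$0\le P\le C^2(C^m+1)^4\le C^{4m+6}\le C^{21/\gamma}.$$

If $h_s(x)\ne h_{s^*}(x)$, the term indexed by these two predictions is at least $(1-\delta)^4\ge1-4\delta$. Thus $\mathbf 1[h_s\ne h_{s^*}]\le P+4\delta$ on $\mathcal X$.

If both heads have margin $\gamma$ for the same label, then in each term one factor is at most $\delta^2$ and the other is at most $4$. In that case $P\le4C^2\delta^2$.

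Applying (1), we find for every $j$ that
$$\Pr_T[h_s\ne h_{s^*}]\le4\delta+4C^2\delta^2+C^{21/\gamma}\big(\epsilon_j^\gamma(s)+\epsilon_j^\gamma(s^*)\big)+(8B)^k\sum_{r=1}^kd_{CM^r}(\mathcal D_j,\mathcal D_T).$$
Since $4\delta+4C^2\delta^2\le\epsilon$, averaging with the weights $\alpha_j$ completes the proof. ∎

### C. Proof of Theorem 5

In this section $p$ is a real polynomial in $C$ variables of degree at most $k$, where $k\ge1$, and $\rho=C/(4k^2)$.

**Lemma 7.** *Suppose $\rho\ge\frac12$. Fix $z\in\mathbb C^C$ and $t\in\mathbb R$. For $S\subseteq[C]$, let $z^S$ be $z$ with the coordinates in $S$ replaced by $t$. If $|p(z^S)|\le V$ for all singletons $S$, then $|p(z^S)|\ge\rho\,(|p(z)|-V)$ for some $S$.*

*Proof.* Choose $\lambda\in\mathbb C$ with $|\lambda|=1$ and $\lambda p(z)=|p(z)|$. The point $z^S$ is affine in the indicator vector of $S$. By (F4), the average of $\operatorname{Re}(\lambda p(z^S))$ over $|S|=j$ is a polynomial $g(j)$ of degree at most $k$.

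Let $G$ and $G'$ be the maxima of $|g|$ on $\{0,\dots,C\}$ and on $[0,C]$. By (F1), $G'\le G+k^2G'/C$, so $G'\le2G$. By (F1) again,
$$|p(z)|-V\le g(0)-g(1)\le4k^2G/C.$$
Finally, $G\le\max_S|p(z^S)|$. ∎

**Lemma 8.** *Suppose $\rho\ge4$ and $|p|\le1$ on $A_\gamma$. Let $M(t)$ be the maximum of $|p|$ on $[-\frac14,t]^C$. If $t\ge0$ and $M(t)>1+4/\rho$, then $M(t+j\gamma)\ge4(\rho/2)^{j-1}$ for every integer $j\ge1$ with $t+j\gamma\le1$.*

*Proof.* Let $0\le t'\le1-\gamma$, and take a maximizer for $M(t')$. Replacing any one of its coordinates by $t'+\gamma$ gives a point of $A_\gamma$. By Lemma 7, $M(t'+\gamma)\ge\rho\,(M(t')-1)$. The first application gives $M(t+\gamma)\ge4$, and each later one gains a factor of at least $\rho/2$. ∎

The next lemma limits how large $p$ can be near the real cube.

**Lemma 9.** *Suppose $0<w\le\gamma\le\frac1{32}$ and $|p|\le1$ on $A_\gamma$. Let $z\in[-\frac12,\frac12]^C$ and $v\in[-w,w]^C$. Then $\log|p(z+\mathrm iv)|\le14k\gamma$. If also $z\in A_{2\gamma}$, then $\log|p(z+\mathrm iv)|\le17kw$.*

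*Proof.* We first show that
$$\log|p|\le9k\gamma\quad\text{on }[-\tfrac34,\tfrac34]^C.\tag{4}$$
It suffices to treat a point $u\notin A_\gamma$. Relabel so that its two largest coordinates satisfy $u_1\ge u_2>u_1-\gamma$. For $2\gamma\le|\theta|\le\frac14$, the point $u+\theta(e_1-e_2)$ lies in $A_\gamma$. Its winner is $1$ if $\theta>0$ and $2$ if $\theta<0$.

Write the even part of $\theta\mapsto p(u+\theta(e_1-e_2))$ as $g(\theta^2)$. Then $\deg g\le k/2$ and $|g|\le1$ on $[4\gamma^2,\frac1{16}]$. By (F2),
$$|p(u)|=|g(0)|\le\Big(\frac{1+8\gamma}{1-8\gamma}\Big)^{k/2}\le e^{9k\gamma}.$$
This proves (4).

Now let $q(\theta)=p(z+\theta v/w)$, which we may assume is not identically zero. By (4) and (F2), for real $\theta$,
$$\log|q(\theta)|\le9k\gamma+\mathbf 1[|\theta|>\tfrac14]\;k\log(8|\theta|).\tag{5}$$
Every nonzero polynomial satisfies the Poisson inequality
$$\log|q(\mathrm iw)|\le\frac1\pi\int_{\mathbb R}\frac{w\,\log|q(\theta)|}{\theta^2+w^2}\,d\theta .$$
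Indeed, it is an equality for a linear factor whose root lies in the closed lower half-plane. Reflecting that root into the upper half-plane preserves the right side and does not increase the left.

The second term of (5) contributes at most
$$\frac{2kw}\pi\int_{1/4}^\infty\frac{\log8\theta}{\theta^2}\,d\theta=\frac{8(1+\log2)}\pi\,kw\le5kw.$$
The first term contributes at most $9k\gamma$. This proves the first claim.

If $z\in A_{2\gamma}$, then $z+\theta v/w\in A_\gamma$ for $|\theta|\le\gamma/2$, so $\log|q|\le0$ there. The first term then contributes at most
$$9k\gamma\cdot\frac{2w}\pi\int_{\gamma/2}^\infty\frac{d\theta}{\theta^2}\le12kw.$$
This proves the second claim. ∎

*Proof of Theorem 5.* Let $1\le k\le10^{-5}k^*(C,\gamma)$. Suppose for contradiction that $|p|\le1$ on $A_\gamma$ and $M(\frac14)>1+C^{-1/6}$. Put
$$m=\Big\lfloor\frac1{20\gamma}\Big\rfloor,\qquad R=\frac{\log C}{200\gamma},\qquad w=\frac{2\pi\gamma}{\log(1/\gamma)},\qquad U=17kw.$$
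The bound on $k$ gives
$$U\le R/2,\qquad 14k\gamma\le R\log(1/\gamma).\tag{6}$$
Since $C\ge\gamma^{-5}$, we have $k\le C^{2/5}\log^2C$. For small $\gamma$, and hence large $C$, it follows that $\rho\ge4C^{1/6}$. Also $w\le\gamma$.

**Real phase.** Let $t_0=\frac14+m\gamma$. By Lemma 8,
$$\log M(t_0)\ge\frac{m-1}6\log C\ge R.$$

**Complex phase.** Define
$$K(t)=\{z\in\mathbb C^C:\ -\tfrac14\le\operatorname{Re}z_c\le t,\ |\operatorname{Im}z_c|\le w\text{ for all }c\},\qquad E(t)=\max_{K(t)}\log|p|-U.$$
By (6), $E(t_0)\ge R/2\ge1$. We claim that
$$E(t+4\gamma)\ge(1+\tfrac12\sqrt\gamma)\,E(t)\qquad\text{for }t_0\le t\le\tfrac12-4\gamma.\tag{7}$$

Let $z$ maximize $|p|$ on $K(t)$. Replacing any one coordinate by $t+2\gamma$ puts the real part in $A_{2\gamma}$, so $|p|\le e^U$ there by Lemma 9. Since $E(t)\ge1$, Lemma 7 yields a set $S$ with
$$|p(z^S)|\ge\rho\,(1-e^{-1})\,|p(z)|>|p(z)|.$$
In particular $S$ is nonempty. Choose $c\in S$. The coordinate $z^S_c=t+2\gamma$ is real, and no coordinate of $z^S$ has a larger real part.

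Consider the subharmonic function
$$f(\zeta)=\log|p(z^S+\zeta e_c)|-U$$
on the rectangle $|\operatorname{Re}\zeta|\le2\gamma$, $|\operatorname{Im}\zeta|\le w$. Write $E'=E(t+4\gamma)$, which is positive. We have $f(0)\ge E(t)$, and $f\le E'$ on the whole rectangle. On the side $\operatorname{Re}\zeta=2\gamma$, the real part of $z^S+\zeta e_c$ lies in $A_{2\gamma}$, so $f\le0$ there by Lemma 9.

The harmonic function
$$H(\xi+\mathrm i\theta)=\cos\Big(\frac{\pi\theta}{2w}\Big)\,\frac{\sinh\big(\pi(\xi+2\gamma)/(2w)\big)}{\sinh(2\pi\gamma/w)}$$
takes values in $[0,1]$ on that side and vanishes on the other three. Hence $f\le E'(1-H)$ on the boundary, and by the maximum principle also at $0$. Moreover,
$$H(0)=\frac1{2\cosh(\pi\gamma/w)}=\frac1{\gamma^{-1/2}+\gamma^{1/2}}\ge\frac{\sqrt\gamma}2.$$
Thus $E(t)\le(1-\frac12\sqrt\gamma)E'$, which implies (7).

**Contradiction.** Since $t_0+4m\gamma\le\frac12$, we may apply (7) $m$ times. This gives
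$$E(t_0+4m\gamma)\ge(1+\tfrac12\sqrt\gamma)^m\,\frac R2\ge\frac{m\sqrt\gamma}4\,R.$$
By Lemma 9 and (6), the left side is at most $R\log(1/\gamma)$. But $m\sqrt\gamma$ is of order $\gamma^{-1/2}$, so this is impossible for small $\gamma$. ∎

### D. Proof of Theorem 2

The next lemma turns a polynomial inequality into a family of hard domains. It is also used for Theorem 4(b).

**Lemma 10.** *Let $\gamma\le\frac18$, $\tau\in(0,1]$ and $\eta\in[0,1]$. Suppose that every real polynomial of degree at most $k$ satisfies*
$$|p(0)|\le(1+\tau)\max\Big\{\max_{A_{4\gamma}}|p|,\ \eta\max_{[-1,1]^C}|p|\Big\}.\tag{8}$$
*Then on $[-1,1]^{2C}$ there are a source, $C$ targets with a common feature distribution, and $C$ heads of weight at most one, such that:*

1. *The source and the targets are aligned to order $k$.*
2. *Head $a$ labels target $a$ and has source margin loss at most $2\eta$.*
3. *Distinct heads disagree on the target with probability at least $1-\tau/2$.*
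4. *Every learner has expected accuracy at most $1/C+\tau/2$ on some target.*

*If $\eta=0$, then all labels are uniformly distributed, and each head has zero margin loss on its own target.*

*Proof.* Embed the polynomials of degree at most $k$ into the continuous functions on the disjoint union of $A_{4\gamma}$ and $[-1,1]^C$, by $p\mapsto(p,\eta p)$. By (8), evaluation at $0$ has norm at most $1+\tau$ on the image. The Hahn–Banach and Riesz theorems give signed measures $\sigma_1$ on $A_{4\gamma}$ and $\sigma_2$ on the cube, with total variations summing to at most $1+\tau$, such that $\sigma=\sigma_1+\eta\sigma_2$ satisfies
$$\int p\,d\sigma=p(0)\qquad\text{whenever }\deg p\le k.$$
So $\sigma$ has total mass $1$, total variation at most $1+\tau$, and variation at most $2\eta$ outside $A_{4\gamma}$. Averaging over permutations of the coordinates preserves these facts, so we may take $\sigma$ symmetric.

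Let $\sigma=\sigma^+-\sigma^-$ be the Jordan decomposition, and let $\theta\le\tau/2$ be the mass of $\sigma^-$. The probability measures
$$\nu_S=\frac{\sigma^+}{1+\theta},\qquad \nu_T=\frac{\delta_0+\sigma^-}{1+\theta}$$
have equal moments up to order $k$.

Identify $[C]$ with $\mathbb Z/C\mathbb Z$. The features are $(z,u)$. Here $z\sim\nu_S$ in the source and $z\sim\nu_T$ in the targets, and in all domains $u=e_v$ for an independent uniform $v\in[C]$. Independence gives item 1. Define the heads by
$$s_c^{(a)}(z,u)=\tfrac12z_c+\gamma u_{c-a}.$$
They have weight $\frac12+\gamma\le1$. Label the source by $\arg\max_cz_c$, and label target $a$ by $h_{s^{(a)}}$.

If $z\in A_{4\gamma}$, every head predicts the winner of $z$ with margin at least $2\gamma-\gamma=\gamma$. This gives item 2.

If $z=0$, head $a$ predicts $v+a$ with margin $\gamma$. This event has target probability at least $1/(1+\theta)\ge1-\tau/2$, which gives item 3.

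The learner's input does not depend on $a$. At each point $(0,e_v)$, its prediction is correct for exactly one value of $a$. Its expected accuracy, averaged over $a$, is therefore at most $1/C+\tau/2$. This gives item 4.

If $\eta=0$, then $\nu_S$ is supported on $A_{4\gamma}$ and $\nu_T$ on $A_{4\gamma}\cup\{0\}$. The target margins follow from the two cases above. The labels are uniform because $\sigma$ is symmetric and $v$ is uniform. ∎

*Proof of Theorem 2.* Take $c_0=10^{-7}$. For $\gamma\le\frac1{16}$ we have $k^*(C,4\gamma)\ge k^*(C,\gamma)/32$, so $k\le10^{-5}k^*(C,4\gamma)$. Also $C\ge(4\gamma)^{-5}$. For small $\gamma_0$, Theorem 5 with margin $4\gamma$ gives (8) with $\eta=0$ and $\tau=C^{-1/6}$. Now apply Lemma 10, and note that $1/C+\tau/2\le C^{-1/6}$. ∎

### E. Proof of Theorem 4

*Proof of (a).* We use the standard Chebyshev approximation of OR [16]. Let $\delta=\epsilon/(C+2)$. Take a Chebyshev polynomial for the interval $[\frac1{2C},1]$, normalize it to equal one at zero, and square it. This gives a polynomial $G:[0,1]\to[0,1]$ of degree $d=O(\sqrt C\log(1/\delta))$ with $G(0)=1$ and $G\le\delta$ on $[\frac1{2C},1]$. By (F1), $G\ge1-\delta$ on $[0,\xi]$, where $\xi=\delta/(2d^2)$.

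Take $\psi$ from (F5) with this $\xi$, and define
$$R_c(z)=G\Big(\frac1C\sum_{c'\ne c}\psi(z_{c'}-z_c)\Big).$$
On the cube, $0\le R_c\le1$. If $c$ wins with margin $\gamma$, then $R_c\ge1-\delta$. If $z_c$ is not the unique largest coordinate, then $R_c\le\delta$. In particular $\sum_cR_c\le1+C\delta$.

The polynomial
$$P(x)=1+C\delta-\sum_cR_c(s(x))\,R_c(s^*(x))$$
has degree $O(\gamma^{-1}\sqrt C\log^2(C/\epsilon))$ and takes values in $[0,1+C\delta]$ on $\mathcal X$. If the two predictions differ, every product in the sum is at most $\delta$, so $P\ge1$. If both heads have margin $\gamma$ for the same label, then $P\le(C+2)\delta=\epsilon$. Therefore
$$\Pr_T[h_s\ne h_{s^*}]\le\mathbb E_TP=\mathbb E_SP\le\epsilon+\epsilon_S^\gamma(s)+\epsilon_S^\gamma(s^*).\qquad∎$$

*Proof of (b).* Here $\rho=C/(4k^2)=2/\beta\ge4$. Put $J=\lfloor1/(4\gamma)\rfloor$, $\tau=2\beta$ and $\eta=\frac12\beta^{J-1}$.

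Suppose that $\deg p\le k$, that $|p|\le1$ on $A_{4\gamma}$, and that $|p(0)|>1+\tau=1+4/\rho$. Lemma 8, with margin $4\gamma$ and $t=0$, gives
$$\max_{[-1,1]^C}|p|\ge4\beta^{-(J-1)}>1/\eta.$$
By homogeneity this proves (8). Lemma 10 then gives all the claims. ∎
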